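# A Short Proof of the Uniform Complexity Bound for Single Rejection Sampling of Exponential Tilted Stable Distributions

Claude

*Autonomous unpublished manuscript*

Qu, Dassios, and Zhao proved that their single rejection algorithm for exponential tilted stable distributions needs at most 4.2154 iterations on average, for every stability index $\alpha\in(0,1)$ and tilting parameter $\lambda\ge0$. We give a short proof for the same algorithm, with the smaller bound 4. It rests on the monotonicity of three functions of one variable and needs neither a sharp Stirling inequality nor any numerical computation. We also derive the validity of all four envelopes from one factorization of the target density. The same monotonicity argument identifies the exact worst-case complexity, which lies between 2.44 and 2.48.

CCS Concepts: • **Mathematics of computing** → *Random number generation*;

Additional Key Words and Phrases: Rejection sampling, uniformly bounded complexity, tempered stable distribution, gamma function

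## 1 INTRODUCTION

A positive stable distribution has no finite mean. Damping its density by an exponential factor gives the **exponential tilted stable (ETS)** distribution of Tweedie [1984] and Hougaard [1986], which has moments of all orders and is used in survival analysis and finance. Its parameters may change from one draw to the next within a simulation, so a sampler should have a complexity, meaning an expected number of iterations, that is bounded over all of them.

Rejection from the untilted distribution [Brix 1999] does not have this property, and neither does its accelerated version (see Hofert [2011]). Devroye [2009] obtained a uniform bound by double rejection. Qu et al. [2021] then introduced a two-dimensional **single rejection (SR)** scheme, which selects the best of four envelopes. Their main result, Theorem 3.1, bounds its complexity by 4.2154 for $\alpha\in(0,1)$ and $\lambda\ge0$, and their Remark 3.1 reports an observed maximum near 2.5. Recently, Grabchak [2026] used bivariate rejection to treat the range $\alpha\in[1,2)$.

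The only earlier proof of the SR bound that we know is the original one. It replaces the four rejection constants by majorants, using an inequality of Batir [2008], and then studies where the majorants cross. We work with the constants themselves. Two of them decrease in $\lambda$, so large tilts can be ignored. What remains is covered by two cases, which give the bounds $e$ and $4$. The algorithm is entirely due to Qu et al. [2021]. Our contribution is the shorter analysis and the exact worst case.

Section 2 recalls Kanter's representation and the rejection principle. Section 3 proves that the algorithm is exact and that its complexity is at most 4, which completes the new proof. Section 4 determines the best possible bound. Section 5 evaluates it and compares the two proofs, and Section 6 concludes.

## 2 PRELIMINARIES

### 2.1 ETS Distributions

For $\alpha\in(0,1)$, let $f_\alpha$ be the positive stable density with Laplace transform $e^{-v^\alpha}$. The ETS variable $S_{\alpha,\lambda}$ has density $e^{\lambda^\alpha-\lambda s}f_\alpha(s)$. Define

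$$B(u):=\frac{\sin^\alpha(\alpha u)\,\sin^{1-\alpha}((1-\alpha)u)}{\sin u},\quad u\in(0,\pi),\qquad B(0):=\alpha^\alpha(1-\alpha)^{1-\alpha}.$$

As in the original work, the starting point is Zolotarev's representation. We use it in the form given by Kanter [1975]: if $Z$ is standard exponential and $U$ is independent and uniform on $(0,\pi)$, then $B(U)^{1/\alpha}Z^{-(1-\alpha)/\alpha}$ has density $f_\alpha$.

Unless stated otherwise, $\lambda>0$. We write

$$a:=\alpha\lambda^\alpha,\qquad b:=(1-\alpha)\lambda^\alpha,\qquad \sigma^2:=\frac1a+\frac1b=\frac1{\alpha(1-\alpha)\lambda^\alpha},\qquad \rho:=\frac{\sigma}{\sqrt{2\pi}}.$$

The variables $x,z>0$ and $u\in(0,\pi)$, and likewise $X,Z,U$, are always linked by

$$x^\alpha z^{1-\alpha}=\lambda^\alpha B(u). \tag{1}$$

Kanter's variable is then $X/\lambda$, and the tilting weight is $e^{a+b-X}$. Hence $X/\lambda$ is distributed as $S_{\alpha,\lambda}$ when $(Z,U)$ has density

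$$f_{Z,U}(z,u)=\frac1\pi\,e^{a+b-x-z}. \tag{2}$$

### 2.2 Two-Dimensional SR Scheme

Suppose that a bivariate density can be written as

$$f=C\cdot g\cdot p, \tag{3}$$

where $C$ is a constant, $g$ is a density, and $0\le p\le1$. Draw points from the envelope $g$, accept each with probability $p$, and stop at the first acceptance. One iteration yields an accepted point in a set $A$ with probability $\int_A gp=C^{-1}\int_A f$. The output therefore has density $f$, and the number of iterations is geometric with mean $C$.

## 3 SIMULATION SCHEME AND ITS COMPLEXITY

For $t>0$, define

$$H(t):=\Gamma(t+1)\,e^t\,t^{-t},\qquad K(t):=e^{-1}\left(1+\frac1t\right)^{t+1},$$

so that $H(1)=e$ and $K(1)=4/e$. The rejection constants of Qu et al. [2021, Equations (11), (18), (14), (19)] are

$$C_1=H(a)K(b),\qquad C_2=H(b),\qquad C_3=\rho\,C_1,\qquad C_4=\rho\,C_2. \tag{4}$$

Indeed, their first constant is $a^{-a-b}e^{a-1}\Gamma(a)(a/b+a)^{b+1}=H(a)K(b)$, and the other three can be read off directly. Put

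$$C(\alpha,\lambda):=\min\{C_1,C_2,C_3,C_4\}.$$

At $\lambda=0$, only the second branch of their algorithm is defined. It reduces to Kanter's formula with no rejection, so $C(\alpha,0)=1$.

To state the algorithm compactly, let $R:=\mathrm{Erf}\big(\pi/(\sigma\sqrt2)\big)<1$ and, for $c,t>0$,

$$\phi_c(t):=\left(\frac tc\right)^c e^{c-t},\qquad w(u):=\left(\frac{B(0)}{B(u)}\right)^{\lambda^\alpha},\qquad \tilde w(u):=R\,e^{u^2/(2\sigma^2)}\,w(u).$$

The gamma density with shape $c$ and the $\mathcal N(0,\sigma^2)$ density truncated to $(0,\pi)$ are

$$g_c(t):=\frac{t^{c-1}e^{-t}}{\Gamma(c)},\qquad q(u):=\frac{e^{-u^2/(2\sigma^2)}}{\pi\rho R}.$$

---

**ALGORITHM 3.1:** The SR Algorithm of Qu et al. [2021], for $\alpha\in(0,1)$ and $\lambda>0$

1. **choose** one index $i$ with $C_i=C(\alpha,\lambda)$
2. **if** $i\in\{1,2\}$, **sample** $U\sim\mathcal U(0,\pi)$ and **set** $W=w(U)$;
   **else sample** $U\sim q$ and **set** $W=\tilde w(U)$
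3. **if** $i\in\{1,3\}$, **sample** $X\sim g_a$, obtain $Z$ from (1), and **set** $P=\phi_{b+1}(Z)$;
   **else sample** $Z\sim g_{b+1}$, obtain $X$ from (1), and **set** $P=\phi_a(X)$
4. **sample** $V\sim\mathcal U(0,1)$; **if** $V\le PW$, **return** $X/\lambda$; **else go to** step 2

---

*With all draws independent, the output is distributed as $S_{\alpha,\lambda}$ and the complexity is $C(\alpha,\lambda)$.*

**Proof.** Divide (1) by $a^\alpha b^{1-\alpha}=\lambda^\alpha B(0)$ and raise the result to the power $\lambda^\alpha$. This gives $(x/a)^a(z/b)^b\,w(u)=1$, so (2) factorizes as

$$f_{Z,U}(z,u)=\frac1\pi\,\phi_a(x)\,\phi_b(z)\,w(u). \tag{5}$$

For fixed $u$, (1) gives $|\mathrm dz/\mathrm dx|=(a/x)(z/b)$. Directly from the definitions,

$$\phi_b(z)=H(b)\,g_{b+1}(z),\qquad \frac ax\,\phi_a(x)=H(a)\,g_a(x),\qquad \frac zb\,\phi_b(z)=K(b)\,\phi_{b+1}(z).$$

Therefore

$$f_{X,U}(x,u)=C_1\cdot\frac{g_a(x)}\pi\cdot\phi_{b+1}(z)\,w(u),\qquad f_{Z,U}(z,u)=C_2\cdot\frac{g_{b+1}(z)}\pi\cdot\phi_a(x)\,w(u).$$

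These are the decompositions (3) for $i=1,2$. Substituting $w/\pi=\rho\,q\,\tilde w$ gives those for $i=3,4$.

It remains to check that $\phi_c$, $w$, and $\tilde w$ are at most 1. For $\phi_c$, this is $\ln y\le y-1$ with $y=t/c$. For the other two, Euler's product $\sin u=u\prod_{n\ge1}\big(1-u^2/(n\pi)^2\big)$ shows that $\ln(u/\sin u)=\sum_{k\ge1}d_ku^{2k}$ on $(0,\pi)$, with every $d_k>0$ and $d_1=1/6$. Hence

$$\ln\frac{B(u)}{B(0)}=\sum_{k\ge1}d_k\left[1-\alpha^{2k+1}-(1-\alpha)^{2k+1}\right]u^{2k}\ \ge\ \frac{\alpha(1-\alpha)u^2}2, \tag{6}$$

because every term is positive and the right side is the first term. Thus $w(u)\le e^{-u^2/(2\sigma^2)}$, which gives $w\le1$ and $\tilde w\le1$. □

The proof shows that $PW$ is the target density divided by $C_i$ times the envelope, so the four acceptance tests are those of the original algorithm. Inequality (6) is due to Devroye [2009]. The standard series argument for it is included for completeness.

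We now prove the main theorem of Qu et al. [2021], with 4 in place of 4.2154.

**Theorem 3.1.** *The complexity of Algorithm 3.1, with $C(\alpha,0)=1$ as above, satisfies*

$$\sup_{\alpha\in(0,1),\ \lambda\ge0}C(\alpha,\lambda)\le4.$$

**Proof.** First, on $(0,\infty)$,

$$H(t)\ \text{is strictly increasing, while}\ H(t)/\sqrt t\ \text{and}\ K(t)\ \text{are strictly decreasing.} \tag{7}$$

Indeed, $\psi:=\Gamma'/\Gamma$ is strictly increasing and strictly concave, since $\psi'(t)=\sum_{n\ge0}(t+n)^{-2}$. Together with $\Gamma(t+1)=t\,\Gamma(t)$, this gives

$$\psi(t+1)-\frac1{2t}=\frac{\psi(t)+\psi(t+1)}2<\int_t^{t+1}\psi(s)\,\mathrm ds=\ln t<\psi(t+1).$$

So $(\ln H)'(t)=\psi(t+1)-\ln t$ lies strictly between $0$ and $1/(2t)$. Also, $(\ln K)'(t)=\ln(1+1/t)-1/t<0$. This proves (7).

Now fix $\alpha$. As $\lambda$ increases over $(0,\infty)$, both $a$ and $b$ increase, and $\rho$ decreases from $\infty$ to $0$. Once $\rho\le1$, we have

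$$C(\alpha,\lambda)=\min\{C_3,C_4\}=\min\left\{\frac{K(b)}{\sqrt{2\pi(1-\alpha)}}\,\frac{H(a)}{\sqrt a},\ \ \frac1{\sqrt{2\pi\alpha}}\,\frac{H(b)}{\sqrt b}\right\},$$

which decreases in $\lambda$ by (7). It therefore suffices to consider $\rho\ge1$, that is,

$$\frac1a+\frac1b\ge2\pi. \tag{8}$$

If $b\le1$, then $C_2=H(b)\le H(1)=e<4$. If $b>1$, then (8) forces $a<1$, and $C_1=H(a)K(b)\le H(1)K(1)=4$. □

The monotonicity properties (7) and the underlying bounds on $\psi$ are classical (see, e.g., Alzer [1997]). The trapezoid comparison is one half of the Hermite–Hadamard inequality.

*Remark 3.1.* In the case $b>1$, (8) even forces $a<1/4$. Convexity of $\Gamma$ gives $\Gamma(5/4)\le1$, and $4^5<2.7^7<e^7$. Hence

$$H(1/4)\,K(1)\le(4e)^{1/4}\cdot\frac4e<e, \tag{9}$$

so the same proof shows that $C(\alpha,\lambda)\le e$ for all $\alpha\in(0,1)$ and $\lambda\ge0$.

## 4 SHARP BOUND FOR THE COMPLEXITY

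The proof of Theorem 3.1 splits at $b=1$ only because $H(1)$ and $K(1)$ are explicit. Splitting at the best point gives the exact worst case.

**Theorem 4.1.** *The equation*

$$H(t)=H\!\left(\frac t{2\pi t-1}\right)K(t),\qquad t>\frac1{2\pi}, \tag{10}$$

*has a unique solution $b_*$, and*

$$\max_{\alpha\in(0,1),\ \lambda\ge0}C(\alpha,\lambda)=H(b_*).$$

**Proof.** By (7), the left side of (10) is strictly increasing and the right side is strictly decreasing. The left side is the smaller at $t=1/\pi$, because $K(1/\pi)>K(1)>1$. It is the larger at $t=1$, by (9) and $1/(2\pi-1)<1/4$. By continuity, there is exactly one solution.

Put $a_*:=b_*/(2\pi b_*-1)$, so that $1/a_*+1/b_*=2\pi$. For the upper bound we may again assume (8). If $b\le b_*$, then $C_2\le H(b_*)$. If $b>b_*$, then (8) forces $a<a_*$, and $C_1\le H(a_*)K(b_*)=H(b_*)$.

Finally, take $\alpha=a_*/(a_*+b_*)$ and $\lambda=(a_*+b_*)^{1/\alpha}$. Then $(a,b)=(a_*,b_*)$ and $\rho=1$, so all four constants equal $H(b_*)$. □

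## 5 NUMERICAL EVALUATION AND COMPARISON

One parameter pair suffices to locate $H(b_*)$ closely. At $(\alpha,\lambda)=(1/5,1)$, we have $a=1/5$, $b=4/5$, and $\sigma=5/2$. The tabulated values $\Gamma(1.2)=0.918168\ldots$ and $\Gamma(1.8)=0.931383\ldots$ [Abramowitz and Stegun 1964, Table 6.1] give Table 1.

Table 1. The Constants (4) at $\alpha=1/5$, $\lambda=1$, to Three Decimals

| $C_1$ | $C_2$ | $C_3$ | $C_4$ |
|---|---|---|---|
| 2.450 | 2.478 | 2.444 | 2.471 |

The smallest entry is $C(1/5,1)$, a lower bound for the maximum. Since $5+5/4<2\pi$, condition (8) implies that either $b\le4/5$, or $b>4/5$ and $a<1/5$. The two-case argument then bounds the maximum above by the larger of the first two entries. Thus

$$2.44<\max_{\alpha\in(0,1),\ \lambda\ge0}C(\alpha,\lambda)<2.48,$$

which confirms the observation in Qu et al. [2021, Remark 3.1]. Tabulated values are used only for this enclosure.

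Table 2 compares the steps of the two proofs.

Table 2. Comparison of the Proofs of Exactness and Uniform Boundedness

| Step | Qu et al. [2021] | Section 3 |
|---|---|---|
| Envelopes | Four density ratios, each maximized | One factorization, (5) |
| Bound on $B$ | Quoted from Devroye [2009] | Proved in (6) |
| Gamma function | Inequality quoted from Batir [2008] | Monotonicity (7), proved from the shape of $\psi$ |
| Auxiliary majorants | Four | None |
| Crossing-point arguments | Three, the last solved numerically | None |
| Resulting bound | 4.2154 | 4, or $e$ by Remark 3.1 |

## 6 CONCLUSION

For $\alpha\in(0,1)$ and $\lambda\ge0$, the uniform bound for the SR scheme follows from monotonicity. Once the truncated normal envelopes take over, further tilting only lowers the complexity. Before that point, either $b$ is small and the second envelope is efficient, or $a$ is small and $b$ is not, and the first envelope is efficient. The worst case is attained where all four rejection constants agree. We have not treated the gamma tilted algorithm of Qu et al. [2021], for which they state no uniform bound.

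## REFERENCES

M. Abramowitz and I. A. Stegun (Eds.). 1964. *Handbook of Mathematical Functions*. National Bureau of Standards, Washington, DC.

H. Alzer. 1997. On some inequalities for the gamma and psi functions. *Mathematics of Computation* 66, 217 (1997), 373–389.

N. Batir. 2008. Inequalities for the gamma function. *Archiv der Mathematik* 91, 6 (2008), 554–563.

A. Brix. 1999. Generalized gamma measures and shot-noise Cox processes. *Advances in Applied Probability* 31, 4 (1999), 929–953.

L. Devroye. 2009. Random variate generation for exponentially and polynomially tilted stable distributions. *ACM Transactions on Modeling and Computer Simulation* 19, 4 (2009), Article 18.

M. Grabchak. 2026. Exact simulation from tempered stable distributions with infinite variation ($\alpha\ge1$). arXiv:2604.17732.

M. Hofert. 2011. Sampling exponentially tilted stable distributions. *ACM Transactions on Modeling and Computer Simulation* 22, 1 (2011), Article 3.

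P. Hougaard. 1986. Survival models for heterogeneous populations derived from stable distributions. *Biometrika* 73, 2 (1986), 387–396.

M. Kanter. 1975. Stable densities under change of scale and total variation inequalities. *Annals of Probability* 3, 4 (1975), 697–707.

Y. Qu, A. Dassios, and H. Zhao. 2021. Random variate generation for exponential and gamma tilted stable distributions. *ACM Transactions on Modeling and Computer Simulation* 31, 4 (2021), Article 19.

M. C. K. Tweedie. 1984. An index which distinguishes between some important exponential families. In *Statistics: Applications and New Directions*. Indian Statistical Institute, Calcutta, 579–604.
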